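# Composing D-sequents Without A Global Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the re-use of D-sequents in Quantifier Elimination (QE) for existentially quantified propositional CNF formulas. A D-sequent records that a clause is redundant in a subspace. Goldberg (2018) stated that D-sequents can be used together if they are *consistent*: their subspaces intersect and one order of clauses meets all their constraints. We show that this fails as stated, and replace it with a criterion that also covers cyclic constraints and disjoint subspaces. To this end, we give each D-sequent a *footprint*, the set of variables that may be changed to satisfy its clause. Our criterion is exact among tests that see only the subspaces, mutual constraints and footprints of D-sequents, and not the literals of clauses. Checking it is PSPACE-complete. For redundancy in the entire space, it reduces to unsatisfiability of a formula in which each D-sequent is one clause. There, D-sequents can be re-used like conflict clauses. We give sets of D-sequents for which this formula has a polynomial-size resolution refutation, while deriving a consistent unconditional set by join, substitution and weakening takes exponentially many steps.

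## 1 Introduction

Quantifier Elimination (QE) is a basic operation of formal verification. Given a CNF formula $F(X,Y)$, one looks for a quantifier-free formula $F^*(Y)$ equivalent to $\exists X[F]$. Goldberg and Manolios [2,3] solve this problem by adding implied clauses until the clauses with quantified variables become redundant. Their algorithms branch on variables and record local redundancy in Dependency Sequents (**D-sequents**).

Storing D-sequents for later use is delicate, because two clauses may be redundant separately but not together. In [1], Goldberg gives a D-sequent the form $(q,H)\to C$. Here $q$ specifies a subspace and $H$ lists the clauses that must still be present when $C$ is dropped. The main result of [1], its Proposition 10, says that *consistent* D-sequents are *composable*. That is, if the subspaces intersect and a single order respects all the sets $H$, the clauses can be dropped together. The same criterion underlies the partial QE algorithm of [4]. The later approach of [5] replaces D-sequents with certificate clauses, and its solver re-uses only the certificates obtained from conflicts.

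Consistency has two shortcomings. It rejects composable sets in which different subspaces need different orders, as noted in [1, Remark 7]. We show that it also accepts sets that are not composable.

Our approach is to view a D-sequent as a way to *repair* an assignment, making it satisfy $C$ without losing any clause it already satisfies. A repair may move the assignment out of the subspace of another D-sequent. So we record the set of variables it may change, called the **footprint**. Composability then becomes a game in which one player picks repairs and the other picks their outcomes.

We make four contributions. First, we refute Proposition 10 of [1] and show that the rules based on it derive a false D-sequent (Section 3). Second, we prove that winning the game guarantees composability (Sections 4 and 5). We also prove that no sound test using only subspaces, mutual constraints and footprints accepts more sets. Third, we reduce the game to a graph test in the setting of [1], and to one SAT check for the entire space (Section 6). If footprints contain only quantified variables, the SAT check remains sound when implied clauses are added (Section 7). Corrected derivation rules produce such footprints (Section 8). Fourth, we determine the complexity of the criterion and separate it exponentially from reaching consistency by join, substitution and weakening (Section 9).

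Several ingredients have predecessors. Footprints resemble the scopes of the variable-based D-sequents of [3] and the witnesses used in SAT inprocessing [6,7]. Choosing an extremal assignment, as in Section 7, is the idea behind dominance reasoning [8]. Cycles that disappear under every input are familiar from cyclic circuits [9]. Our lower bound follows the use of pebbling against restricted resolution in [10]. It also uses function tables as in [11] and a random restriction of XORs as in [12].

## 2 Basic Definitions

A formula is a set of non-tautological clauses over quantified variables $X$ and free variables $Y$. An **$X$-clause** is a clause with a variable of $X$. Assignments may be partial. We write $\mathit{Vars}(q)$ for the variables assigned by $q$, and $q\subseteq r$ if $r$ extends $q$. The formula $F$ simplified by $q$ is denoted by $F_q$.

Two clauses are **resolvable** on $v$ if $v$ is the only variable in which they have opposite literals. Two assignments are resolvable on $v$ if $v$ is the only variable to which they give different values. Their **resolvent** is their union without $v$.

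**Definition 1.** A **point** is a full assignment to $X\cup Y$. The set of clauses of $F$ satisfied by a point $p$ is denoted by $\mathit{Sat}(p)$. A point is **removable** for $F$ if no point with the same values of $Y$ satisfies $F$.

**Definition 2.** A set $G\subseteq F$ is **redundant** in $\exists X[F]$ **in subspace** $q$ if no removable point $p\supseteq q$ satisfies $F\setminus G$.

If $q$ assigns only free variables, this says that $\exists X[F_q]\equiv\exists X[(F\setminus G)_q]$. For other $q$, it is implied by this equivalence and corresponds to the *virtual* redundancy of [1].

**Definition 3** ([1]). Let $C$ be an $X$-clause of $F$ and $H\subseteq F\setminus\{C\}$. A **plain D-sequent** is a record $(q,H)\to C$ with **conditional** $q$, **constraint** $H$ and **head** $C$. Its **members** are the formulas $W$ such that $H\cup\{C\}\subseteq W\subseteq F$ and $F\setminus W$ is redundant in $\exists X[F]$ in subspace $q$. It **holds** if, for every member $W$, the clause $C$ is redundant in $\exists X[W]$ in subspace $q$.

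*Remark 1.* In [1], the last condition on members is written as $\exists X[W_q]\equiv\exists X[F_q]$. This is the same condition if $q$ assigns only free variables. Otherwise we read it in the virtual sense, as the proof of Proposition 10 in [1] requires. The counterexamples of Section 3 do not depend on this reading.

**Definition 4** ([1]). D-sequents $(q_i,H_i)\to C_i$, $i=1,\dots,k$, are **consistent** if the $q_i$ have a common extension and some total order puts each $C_i$ before all clauses of $H_i$. They are **composable** if $\{C_1,\dots,C_k\}$ is redundant in subspace $q_1\cup\dots\cup q_k$.

## 3 Consistency Does Not Imply Composability

In this section, we give two counterexamples. The first one refutes Proposition 10 of [1].

*Example 1.* Let $X=\{x\}$ and let $F$ consist of $C_1=x\vee y_1$, $C_2=x\vee y_2$ and $C_3=\bar x$. In subspace $y_2=0$, the formula $\exists X[F]$ is false. A subformula is false throughout this subspace iff it contains $C_2$ and $C_3$. So $(y_2=0,\emptyset)\to C_1$ holds. By symmetry, so does $(y_1=0,\emptyset)\to C_2$.

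These D-sequents are consistent. Yet in subspace $y_1=y_2=0$, the formula $F$ is unsatisfiable and $F\setminus\{C_1,C_2\}$ is satisfiable.

The proof in [1] assumes that a D-sequent still holds when its conditional is extended. However, extending the conditional can create new members.

One might hope that the problem does not arise for *derived* D-sequents. The rules of [1] include the following.

- *First kind:* $(v=b,\emptyset)\to C$, if $v=b$ satisfies $C$.
- *Second kind:* $(q,\{B\})\to C$, if $C_q$ is an $X$-clause containing all literals of $B_q$.
- *Third kind:* $(\bigcup q_i,\bigcup H_i)\to C$, given consistent D-sequents $(q_i,H_i)\to C_i$ for all clauses $C_i$ resolvable with $C$ on some $v\in X$.
- *Join:* $(q,H'\cup H'')\to C$, given $(q',H')\to C$ and $(q'',H'')\to C$, where $q$ is the resolvent of $q'$ and $q''$.

*Example 2.* Let all variables be quantified and let $F$ consist of
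$$C=x_0,\qquad D=\bar x_1\vee\bar x_2,\qquad A_i=\bar x_0\vee x_i,\qquad B_i=x_0\vee\bar x_i\qquad(i=1,2).$$
The only clause resolvable with $A_1$ on $x_1$ is $D$, and $x_2=0$ satisfies it. So the rules of the first and third kind give $(x_2=0,\emptyset)\to A_1$. Symmetrically, they give $(x_1=0,\emptyset)\to A_2$.

These two D-sequents are consistent, and $A_1,A_2$ are the only clauses resolvable with $C$. Hence one obtains $((x_1=0,x_2=0),\emptyset)\to C$. The rule of the second kind gives $(x_i=1,\{B_i\})\to C$ for $i=1,2$. Two joins now produce $(\emptyset,\{B_1,B_2\})\to C$.

This D-sequent is false, since $F$ is unsatisfiable and the all-zero point satisfies $F\setminus\{C\}$.

*Remark 2.* These examples concern the proposition and the rules. We make no claim about implemented solvers, which apply the rules in restricted ways.

## 4 D-sequents With Footprints

In this section, we extend D-sequents with the information that the examples above lack.

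**Definition 5.** Let $G$ be a set of $X$-clauses of $F$, let $H\subseteq F\setminus G$ and $V\subseteq X\cup Y$. The **D-sequent** $(q,H,V)\to G$ **holds** if for every removable point $p\supseteq q$ satisfying $H$, there is a removable point $p'$ such that

- $p'$ agrees with $p$ outside $V$, and
- $\mathit{Sat}(p')\supseteq\mathit{Sat}(p)\cup G$.

We call $V$ the **footprint** and $p'$ a **repair** of $p$. If $G=\{C\}$, we write $C$ for $G$.

Such a D-sequent implies that $G$ is redundant in subspace $q$. Indeed, a repair of a point satisfying $F\setminus G$ would be a removable point satisfying $F$. Besides, a D-sequent still holds after one extends $q$, enlarges $H$ or $V$, or shrinks $G$.

Denote by $V(q)$ the set of all variables except the free variables assigned by $q$.

**Proposition 1.**

(a) *If the plain D-sequent $(q,H)\to C$ holds, then $(q,H,V(q))\to C$ holds.*

(b) *If $q$ assigns only free variables, the converse of (a) is true.*

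(c) *If $(q,H,V)\to C$ holds and $V\subseteq X$, then the plain D-sequent $(q,H)\to C$ holds.*

All proofs can be found in the appendix. By Proposition 1, plain D-sequents can be treated as D-sequents with the default footprint $V(q)$.

## 5 A Criterion For Composability

In this section, we state our main result. Fix an assignment $q$, a non-empty set $G$ of $X$-clauses and a finite set $\Omega$ of D-sequents
$$S=(q_S,H_S,V_S)\to C_S,\qquad C_S\in G.$$
A clause may have any number of D-sequents. Conditionals may contradict each other, and constraints may be cyclic. Let $U$ be the set of variables assigned by $q$ or by some $q_S$.

**Definition 6.** A **position** of the **repair game** is a pair $(u,K)$, where $u$ is a full assignment to $U$ and $K\subseteq G$. A D-sequent $S\in\Omega$ is **enabled** at $(u,K)$ if
$$q_S\subseteq u,\qquad H_S\cap G\subseteq K,\qquad C_S\notin K.$$
In a round, Solver picks an enabled $S$. Then Opponent picks a full assignment $u'$ to $U$ that agrees with $u$ outside $V_S$. The new position is $(u',K\cup\{C_S\})$.

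Solver wins when $K=G$, and loses if $K\ne G$ and nothing is enabled. A position is **winning** if Solver can force a win from it, and **losing** otherwise. The set $\Omega$ is **safe** in subspace $q$ if $(u,\emptyset)$ is winning for every $u\supseteq q$.

**Definition 7.** The **signature** of $(\Omega,G,q)$ consists of $q$, the set $G$ and the tuples $(q_S,\ H_S\cap G,\ V_S\cap U,\ C_S)$ for $S\in\Omega$. In a signature, clauses appear only as names.

Both safety and consistency depend only on the signature.

**Proposition 2 (main result).**

(a) *Let the D-sequents of $\Omega$ hold and let $\Omega$ be safe in subspace $q$. Then $G$ is redundant in $\exists X[F]$ in subspace $q$. Moreover, $(q,H,V)\to G$ holds, where $H=(\bigcup_S H_S)\setminus G$ and $V=\bigcup_S V_S$.*

(b) *Let $\Omega$ not be safe in subspace $q$. Then there are a formula $\exists X'[F']$ and a triple $(\Omega',G',q)$ with the same signature such that all D-sequents of $\Omega'$ hold but $G'$ is not redundant in subspace $q$. If $\Omega$ consists of plain D-sequents whose conditionals assign only free variables, $\Omega'$ can be chosen to be of this form too.*

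Thus, every sound test that reads only the signature accepts only safe sets. A test that also inspects the literals of $F$ may accept more.

## 6 Two Special Cases

In this section, we solve the game in two situations that arise in a QE-solver.

### 6.1 One D-sequent per clause

This is the setting of [1]. Let $\Omega$ consist of D-sequents $(q_i,H_i,V_i)\to C_i$, one for each clause of $G=\{C_1,\dots,C_k\}$, with $q_i\subseteq q$ for all $i$. The **interference graph** has an edge $i\to j$, for $i\neq j$, if
$$C_j\in H_i\quad\text{or}\quad V_i\cap\mathit{Vars}(q_j)\neq\emptyset .$$

**Proposition 3.** *Such a set $\Omega$ is safe in subspace $q$ iff its interference graph is acyclic. In particular, let all conditionals assign only free variables.*

(a) *If all footprints are subsets of $X$, then $\Omega$ is safe iff it is consistent.*

(b) *If $V_i=V(q_i)$ for all $i$, then $\Omega$ is safe iff its D-sequents can be numbered so that $C_j\in H_i$ implies $i<j$, and $q_1\subseteq q_2\subseteq\dots\subseteq q_k$.*

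Part (a) gives a setting in which the criterion of [1] is both sound and optimal. Part (b) identifies what it lacks for plain D-sequents: the conditionals must be nested.

### 6.2 Stable subspaces

Call $q$ **stable** if no footprint of $\Omega$ contains a variable of $q$. The empty assignment is always stable. So is every assignment to free variables, if all footprints are subsets of $X$.

Introduce a new variable $s_C$ for each $C\in G$. Let $\overline{q_S}$ be the clause consisting of the literals falsified by $q_S$. The formula $T(\Omega,q)$ consists of the unit clauses specifying $q$, the clause $\bigvee_{C\in G}\bar s_C$, and, for each $S\in\Omega$, the clause
$$\overline{q_S}\ \vee\bigvee_{B\in H_S\cap G}\bar s_B\ \vee\ s_{C_S}.\tag{1}$$

**Proposition 4.** *If $q$ is stable, the following are equivalent.*

(i) *$\Omega$ is safe in subspace $q$.*

(ii) *$T(\Omega,q)$ is unsatisfiable.*

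(iii) *For every full assignment $u\supseteq q$ to $U$, the set $\Omega$ has a consistent subset with one D-sequent per clause of $G$ and with all conditionals contained in $u$.*

In (iii), both the subset and the order may depend on $u$. Note also that $T(\Omega,\emptyset)$ does not mention footprints. By Propositions 1 and 2, its unsatisfiability proves $\exists X[F]\equiv\exists X[F\setminus G]$ for *any* set of plain D-sequents that hold. This strictly extends the case of empty conditionals in Proposition 10 of [1].

*Example 3.* Let $G=\{C_1,C_2\}$ and let $\Omega$ consist of
$$(y=0,\emptyset)\to C_1,\quad (y=0,\{C_1\})\to C_2,\quad (y=1,\emptyset)\to C_2,\quad (y=1,\{C_2\})\to C_1 .$$
Joining at $y$ gives the inconsistent pair $(\emptyset,\{C_2\})\to C_1$ and $(\emptyset,\{C_1\})\to C_2$. Nevertheless, $T(\Omega,\emptyset)$ is unsatisfiable, so $G$ is redundant whenever the four D-sequents hold.

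## 7 Re-using D-sequents When Clauses Are Added

A QE-solver adds implied clauses as it runs, so its D-sequents refer to different formulas. Proposition 11 of [1] says that a D-sequent survives such additions. This is not true in general. For $F=\{x_1,\bar x_1,x_2\}$, the plain D-sequent $(\emptyset,\emptyset)\to x_2$ holds. After the implied clause $\bar x_2$ is added, the member $\{x_2,\bar x_2\}$ refutes it.

The next proposition shows that the termination test can use old D-sequents even if they no longer hold.

**Proposition 5.** *Let $F_1\subseteq\dots\subseteq F_m$ be formulas over $X\cup Y$, where $F_1$ implies $F_m$. Let $G$ be the set of $X$-clauses of $F_m$. Let each D-sequent of $\Omega$ hold for some $\exists X[F_t]$ and have a footprint contained in $X$. If $T(\Omega,\emptyset)$ is unsatisfiable, then $\exists X[F_1]\equiv F_m\setminus G$.*

So a solver may keep every such D-sequent as a clause of the form (1) and stop once $T(\Omega,\emptyset)$ becomes unsatisfiable. This test requires no order of clauses and no updating of old D-sequents.

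## 8 Deriving D-sequents

In this section, we give sound versions of the rules of [1] for a fixed formula. Starting from the atomic D-sequents below, they produce only footprints contained in $X$, as Proposition 5 requires.

### 8.1 Atomic D-sequents

**Proposition 6.** *Let $C$ be an $X$-clause of $F$.*

(a) *If $v=b$ satisfies $C$, then $(v=b,\emptyset,\emptyset)\to C$ holds.*

(b) *If $B\in F\setminus\{C\}$ and $B_q$ implies $C_q$, then $(q,\{B\},\emptyset)\to C$ holds.*

(c) *Let $v\in X$ and let $v=b$ satisfy $C$. Let $G$ be the set of clauses of $F$ resolvable with $C$ on $v$. Let $(q,H,V)\to G$ hold, where $q$ does not contain $v=1-b$. Then $(q\setminus\{v=b\},\ H\setminus\{C\},\ V\cup\{v\})\to C$ holds.*

The premise of (c) is supplied by Proposition 2. In Example 2, the D-sequents for $A_1$ and $A_2$ get the footprints $\{x_1\}$ and $\{x_2\}$. Their interference graph is a cycle, so the faulty step is rejected.

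### 8.2 Join and substitution

**Proposition 7.** *Let $(q',H',V')\to C'$ and $(q'',H'',V'')\to C''$ hold.*

(a) **Join.** *If $C'=C''$ and $q$ is the resolvent of $q'$ and $q''$, then $(q,\ H'\cup H'',\ V'\cup V'')\to C'$ holds.*

(b) **Substitution.** *Let $q'$ and $q''$ have a common extension. Let $C''\in H'$, $C'\notin H''$ and $V''\cap\mathit{Vars}(q')=\emptyset$. Then $(q'\cup q'',\ (H'\setminus\{C''\})\cup H'',\ V'\cup V'')\to C'$ holds.*

Substitution without the condition on $V''$ is Proposition 12 of [1]. It is the transformation used there to restore consistency after a join.

## 9 Complexity Of Composing D-sequents

### 9.1 Checking safety

**Proposition 8.** *Deciding from a signature whether $\Omega$ is safe in subspace $q$ is PSPACE-complete. For stable $q$, it is coNP-complete. In the setting of Subsection 6.1, it takes polynomial time.*

So, unless P = NP, no polynomial-time test on signatures is exact even for the entire space.

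### 9.2 The cost of a global order

The algorithm of [1] terminates when it has a consistent set of D-sequents with empty conditionals. Below we compare this requirement with the test of Proposition 4.

A **derivation** from $\Omega$ is a sequence of records $(q,H)\to C$ called **lines**. Each line belongs to $\Omega$ or follows from earlier lines by join, substitution or weakening. **Weakening** enlarges $H$ or extends $q$ by values of free variables. Footprints and the conditions on them are ignored. A line may be re-used any number of times.

**Proposition 9.** *For every $h\ge2$, there are a formula $\exists X[F]$ of size polynomial in $h$, a set $G$ of its $X$-clauses and a set $\Omega$ of $O(h^6)$ D-sequents with the following properties. The D-sequents hold, have empty footprints, and their conditionals assign only free variables. Furthermore:*

(a) *$T(\Omega,\emptyset)$ has a resolution refutation with $O(h^6)$ steps.*

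(b) *If a derivation from $\Omega$ contains a consistent set of D-sequents with empty conditionals, one per clause of $G$, then it has at least $(4/3)^{h-1}$ lines.*

*Remark 3.* Proposition 9 compares two ways of combining a given set of D-sequents. It is not a lower bound for solvers that generate further atomic D-sequents or add clauses.

# Appendix

Below, "removable" means removable for $F$ unless another formula is named.

## Propositions of Section 4: D-sequents With Footprints

*Proof of Proposition 1.* (a) Let $p\supseteq q$ be removable and satisfy $H$. Put $W=\mathit{Sat}(p)\cup\{C\}$, so that $H\cup\{C\}\subseteq W\subseteq F$. There are two cases.

- $W$ is not a member. Then some removable point $p'\supseteq q$ satisfies $W$.
- $W$ is a member. Since $p$ satisfies $W\setminus\{C\}$ and the plain D-sequent holds, $p$ is not removable for $W$. So some point $p'$ with the same values of $Y$ satisfies $W$. Like $p$, it is removable for $F$.

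In both cases, $p'$ agrees with $p$ on the free variables of $q$. Hence it is a repair of $p$ with footprint $V(q)$.

(b), (c) Suppose that the plain D-sequent fails. Then there are a member $W$ and a point $p\supseteq q$ that satisfies $W\setminus\{C\}$ and is removable for $W$. This point satisfies $H$ and is removable for $F$. So it has a repair $p'$, which satisfies $W$.

In case (b), $p'$ is a removable point containing $q$, so $W$ is not a member. In case (c), $p'$ has the same values of $Y$ as $p$, so $p$ is not removable for $W$. Either way, we get a contradiction. $\square$

## Propositions of Section 5: A Criterion For Composability

*Proof of Proposition 2.* (a) We prove the following claim by induction on $|G\setminus K|$.

*Let $(u,K)$ be winning. Let $p\supseteq u$ be a removable point satisfying $H\cup K$. Then some removable point $p'$ agrees with $p$ outside $V$ and satisfies $\mathit{Sat}(p)\cup G$.*

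If $K=G$, take $p'=p$. Otherwise, let $S$ be a winning move of Solver. Since $S$ is enabled, $q_S\subseteq p$ and $H_S\subseteq H\cup K$. So $S$ provides a repair $p_1$ of $p$.

The restriction $u_1$ of $p_1$ to $U$ agrees with $u$ outside $V_S$ and so is a legal reply of Opponent. Hence $(u_1,K\cup\{C_S\})$ is winning. The point $p_1$ is removable and satisfies $H\cup K\cup\{C_S\}$. The induction hypothesis applied to $p_1$ gives a point $p'$. It serves for $p$ too, because $V_S\subseteq V$ and $\mathit{Sat}(p)\subseteq\mathit{Sat}(p_1)$.

For $K=\emptyset$, the claim and safety show that $(q,H,V)\to G$ holds. As noted after Definition 5, redundancy of $G$ follows.

(b) Take a new quantified variable $x_C$ for each $C\in G$. Put
$$X'=(X\cap U)\cup\{x_C: C\in G\},\qquad Y'=Y\cap U.$$
Identify a point over $X'\cup Y'$ with the position $(u,K)$, where $u$ is its restriction to $U$ and $K=\{C:x_C=1\}$.

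Let $G'$ consist of the unit clauses $x_C$. For each winning position, take the clause falsified by that point only, and let $B$ be the set of these clauses. So the points satisfying $B$ are exactly the losing positions. Put $F'=B\cup G'$.

A point satisfying $G'$ has $K=G$ and thus falsifies $B$. So $F'$ is unsatisfiable and every point is removable. Since $\Omega$ is not safe, there is a losing position $(u,\emptyset)$ with $u\supseteq q$. This point satisfies $B$ and falsifies every clause of $G'$. Hence $B=F'\setminus G'$, and $G'$ is not redundant in subspace $q$.

Form $\Omega'$ by replacing each $S\in\Omega$ with
$$\bigl(q_S,\ \ B\cup\{x_C:C\in H_S\cap G\},\ \ (V_S\cap U)\cup\{x_{C_S}\}\bigr)\to x_{C_S}.$$
This preserves the signature. Let us check that the new D-sequent holds. A point containing its conditional and satisfying its constraint is a losing position $(u,K)$ with $q_S\subseteq u$ and $H_S\cap G\subseteq K$. If $C_S\in K$, the point is its own repair. Otherwise, $S$ is enabled. Since the position is losing, Opponent has a reply $u'$ for which $(u',K\cup\{C_S\})$ is losing. This point satisfies $B$, the clause $x_{C_S}$ and all $x_C$ with $C\in K$. It differs from $(u,K)$ only within the new footprint. So it is a repair.

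Finally, suppose that every $q_S$ assigns only free variables and $V_S=V(q_S)$. Enlarge each new footprint to the set of all variables not assigned by $q_S$. This keeps the signature, and Proposition 1(b) shows that the corresponding plain D-sequents hold. $\square$

## Propositions of Section 6: Two Special Cases

*Proof of Proposition 3.* Here $U=\mathit{Vars}(q)$, so the only initial position is $(q,\emptyset)$. Denote the D-sequent with head $C_i$ by $S_i$.

*If part.* Number the D-sequents so that $i<j$ for every edge $i\to j$. Solver plays $S_k,\dots,S_1$. When the turn of $S_i$ comes, $K=\{C_{i+1},\dots,C_k\}$, which contains $H_i\cap G$. There is no edge $j\to i$ with $j>i$, so no variable of $q_i$ has been changed. Hence $S_i$ is enabled.

*Only if part.* Let Opponent answer each $S_i$ by giving every variable of $V_i\cap U$ the value opposite to its value in $q$. A changed variable then never returns to its initial value. A winning play against this strategy uses every $S_i$ once.

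Consider an edge $i\to j$. If $C_j\in H_i$, then $S_i$ is not enabled until $S_j$ has been played. If $V_i\cap\mathit{Vars}(q_j)\ne\emptyset$, then $S_j$ is never enabled after $S_i$ has been played. In both cases, $S_j$ is played before $S_i$. So the graph is acyclic.

Under the assumptions of (a), all edges come from constraints, and acyclicity is consistency. Under those of (b), $V_i\cap\mathit{Vars}(q_j)=\emptyset$ iff $q_j\subseteq q_i$. So a numbering has no edge $i\to j$ with $j<i$ iff it is as described in (b). $\square$

*Proof of Proposition 4.* Identify a full assignment to $U$ and the variables $s_C$ with the position $(u,\{C:s_C=1\})$. It satisfies clause (1) iff $S$ is not enabled. So the assignments satisfying $T(\Omega,q)$ are the positions $(u,K)$ with $u\supseteq q$ and $K\ne G$ at which nothing is enabled.

(i)⇒(iii). Start from $(u,\emptyset)$ and let Opponent never change $u$. A winning play uses one D-sequent per clause of $G$, and all their conditionals are contained in $u$. Order the heads in reverse order of play and put the clauses outside $G$ last. This order shows consistency.

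(iii)⇒(ii). Let $u\supseteq q$ and $K\neq G$. Take the consistent subset given for $u$, and let $C$ be the last clause of $G\setminus K$ in its order. All clauses of $G$ in the constraint of the D-sequent for $C$ come after $C$, so they are in $K$. Hence this D-sequent is enabled, and $(u,K)$ falsifies $T(\Omega,q)$.

(ii)⇒(i). Since $q$ is stable, $u\supseteq q$ remains true throughout a play. By (ii), Solver has a move whenever $K\neq G$. Every move enlarges $K$, so Solver wins. $\square$

## Propositions of Section 7: Re-using D-sequents When Clauses Are Added

*Proof of Proposition 5.* All formulas $F_t$ are equivalent, so they have the same removable points. Clearly, $\exists X[F_1]$ implies $F_m\setminus G$. Suppose that the converse fails for a full assignment $y$ to $Y$. Then every point containing $y$ is removable and satisfies $F_m\setminus G$.

Let $n_t(p)$ be the number of clauses of $F_t$ satisfied by $p$. Among the points containing $y$, choose $p$ with the lexicographically largest vector $(n_1(p),\dots,n_m(p))$. Give the variables of $U$ their values in $p$, and give each $s_C$ the value of $C$ at $p$.

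Since $p$ is removable, it falsifies a clause of $G$. So $\bigvee\bar s_C$ is satisfied. As $T(\Omega,\emptyset)$ is unsatisfiable, clause (1) is falsified for some $S$. Then $p$ contains $q_S$, satisfies $H_S\cap G$ and falsifies $C_S$. It also satisfies $H_S\setminus G\subseteq F_m\setminus G$.

Let $S$ hold for $F_t$, and let $p'$ be the repair of $p$ that it provides. Since $V_S\subseteq X$, the point $p'$ contains $y$. It satisfies $C_S\in F_t$ and every clause of $F_t$ satisfied by $p$. So $n_j(p')\ge n_j(p)$ for $j<t$, and $n_t(p')>n_t(p)$. This contradicts the choice of $p$. $\square$

## Propositions of Section 8: Deriving D-sequents

*Proof of Proposition 6.* In (a) and (b), a point containing the conditional and satisfying the constraint already satisfies $C$. So it is its own repair.

(c) Let a removable point $p$ contain $q\setminus\{v=b\}$ and satisfy $H\setminus\{C\}$. If $p$ satisfies $C$, it is its own repair. Otherwise, flip $v$ to obtain a point $p_1$. This point is removable, contains $q$ and satisfies $C$.

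Let $D$ be a clause satisfied by $p$ but not by $p_1$. Then $D$ has the literal of $v$ opposite to that of $C$. It has no other literal opposite to one of $C$, since such a literal would be true at $p_1$. So $D\in G$. Therefore
$$\mathit{Sat}(p_1)\supseteq(\mathit{Sat}(p)\setminus G)\cup\{C\}.$$
As $H\cap G=\emptyset$, the point $p_1$ satisfies $H$. Its repair under $(q,H,V)\to G$ satisfies $\mathit{Sat}(p)\cup\{C\}$ and agrees with $p$ outside $V\cup\{v\}$. $\square$

*Proof of Proposition 7.* Let $\Omega$ consist of the two given D-sequents.

(a) Take $G=\{C'\}$. Every full assignment $u\supseteq q$ to $U$ contains $q'$ or $q''$. So Solver wins in one round, and Proposition 2(a) applies.

(b) Take $G=\{C',C''\}$ and $q=q'\cup q''$. The interference graph has no edge from the second D-sequent to the first, so it is acyclic. Apply Propositions 3 and 2(a), and shrink the head to $C'$. $\square$

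## Propositions of Section 9: Complexity Of Composing D-sequents

*Proof of Proposition 8.* The polynomial case follows from Proposition 3.

For stable $q$, membership in coNP follows from Proposition 4. For hardness, take a DNF formula, put $q=\emptyset$ and $G=\{C\}$, and include $(r,\emptyset,\emptyset)\to C$ for each term $r$. This set is safe iff the DNF is a tautology.

In general, a play has at most $|G|$ rounds and positions have polynomial size. So the game can be evaluated in polynomial space. For hardness, we reduce from the PSPACE-complete problem [15] of evaluating
$$\exists z_1\forall x_1\dots\exists z_n\forall x_n\,[\varphi_1\wedge\dots\wedge\varphi_m],$$
where the $\varphi_j$ are clauses.

Let $G$ consist of names $Z_i^0,Z_i^1,N_i$ for $i\le n$ and $M_j$ for $j\le m$. Take new variables $a_1,\dots,a_n$, and let $q$ set all of them to 1. Let $\Omega$ consist of the following records, where $N_0$ is omitted.

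1. $(a_i=1,\{N_{i-1}\},\{a_i\})\to Z_i^b$, for $b\in\{0,1\}$.
2. $(\emptyset,\{Z_i^b\},\{x_i\})\to N_i$, for $b\in\{0,1\}$.
3. $(\emptyset,\{N_n,Z_i^b\},\emptyset)\to M_j$, if $z_i=b$ satisfies $\varphi_j$.
4. $(x_i=b,\{N_n\},\emptyset)\to M_j$, if $x_i=b$ satisfies $\varphi_j$.
5. $(\emptyset,\{M_1,\dots,M_m\},\emptyset)\to C$, for each $C\in G\setminus\{M_1,\dots,M_m\}$.

Suppose that the quantified formula is true. Solver adds $Z_1^{b_1},N_1,\dots,Z_n^{b_n},N_n$ to $K$, choosing the $b_i$ by a winning existential strategy. This is possible because $a_i$ stays 1 until $Z_i^{b_i}$ is added, and $x_i$ is fixed once $N_i$ is added. All $\varphi_j$ are then satisfied. So Solver obtains all $M_j$ by records 3 and 4, and the rest of $G$ by records 5.

Suppose that the formula is false. Opponent sets $a_i=0$ at the first opportunity and chooses the $x_i$ by a winning universal strategy. Records 3–5 cannot be used before $N_n$ is obtained. So the first $2n$ rounds add $Z_1^{b_1},N_1,\dots,Z_n^{b_n},N_n$ for some $b_i$, in this order. After that, records 1 and 2 are disabled and no variable changes. Some $\varphi_j$ is false under the chosen values, so $M_j$ is never obtained. $\square$

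The rest of the appendix proves Proposition 9.

**Pyramids.** The pyramid with $h$ sources has vertices $(i,j)$ for $1\le i\le h$ and $1\le j\le h-i+1$. For $i>1$, the predecessors of $(i,j)$ are $(i-1,j)$ and $(i-1,j+1)$. The sink is $t=(h,1)$. A *pebbling* starts with no pebbles. One may remove a pebble at any time, and may pebble a vertex whose predecessors, if any, all carry pebbles.

**Lemma 1** (Cook [13]; see also [14]). *A pebbling of this pyramid that pebbles $t$ has at least $h$ pebbles on the graph at some moment.*

**The construction.** Let $d=2^\ell$ satisfy $2h\le d<4h$. A *value* is a string of $\ell$ bits. For each vertex $v$ and value $a$, let $C_{v,a}$ be a positive unit clause on its own quantified variable. Let $G$ be the set of these clauses.

A source $v$ has one *entry* $e$, with $H_e=\emptyset$. A vertex $v$ with predecessors $v',v''$ has an entry $e=(v,a,b)$ for each pair of values, with $H_e=\{C_{v',a},C_{v'',b}\}$. Each entry owns $2\ell$ free variables, split into two *halves* of $\ell$ variables. There are no other free variables. For a full assignment $\sigma$ to the variables of an entry, let $\mathit{val}(\sigma)$ be the bitwise XOR of its halves.

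We use two types of records.

- *Gate records* $(\sigma,H_e)\to C_{v,\mathit{val}(\sigma)}$, for each vertex $v$, entry $e$ of $v$ and full assignment $\sigma$ to the variables of $e$.
- *Sink records* $(\emptyset,\{C_{t,a}\})\to C$, for each value $a$ and each $C\in G\setminus\{C_{t,a}\}$.

There are $O(h^2d^4)=O(h^6)$ records. For a record $S=(q,H)\to C$, let $B_S$ be the clause $\bar q\vee\bigvee_{D\in H}\bar D\vee C$. Let $F$ consist of $G$ and all the $B_S$. Let $\Omega$ consist of the D-sequents $(q,H\cup\{B_S\},\emptyset)\to C$. They hold, because a point containing $q$ and satisfying $H\cup\{B_S\}$ satisfies $C$.

The clauses $B_S$ do not affect $T(\Omega,\emptyset)$ and are never heads of lines. From now on, we omit all clauses outside $G$ from constraints.

**Restrictions.** A *restriction* $\rho$ makes the following choices.

- For each entry, it selects one half and fixes the values of its variables.
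- For each vertex $v$, it selects one value from every pair of values differing only in the last bit. The $d/2\ge h$ selected values $a$, and the clauses $C_{v,a}$, are called *admissible*.

A line $(q,H)\to C$ *fits* $\rho$ if $q$ agrees with the fixed halves and all clauses of $H$ are admissible. The assignment $q$ *mentions* an entry if it assigns one of its variables. The *width* of the line is $|H|$ plus the number of entries mentioned by $q$.

**Lemma 2.** *Let a derivation from $\Omega$ contain a line $(\emptyset,\emptyset)\to C_0$. Then, for every restriction $\rho$, it contains a line of width at least $h-1$ that fits $\rho$.*

*Proof.* Suppose that all lines fitting $\rho$ have width at most $h-2$. We walk from the given line towards $\Omega$, building a pebbling along the way.

At a line $(q,H)\to C$, we keep a full assignment $r\supseteq q$ to the variables of the entries mentioned by $q$. Let $\mathit{Cl}(r,H)$ be the least set that contains $H$ and is closed under the following rule: if it contains the constraint of a gate record whose conditional is contained in $r$, then it contains the head of this record. We maintain three invariants.

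- (I1) The assignment $r$ agrees with the fixed halves and gives an admissible value to each entry it mentions. All clauses of $H$ are admissible.
- (I2) $C\notin \mathit{Cl}(r,H)$.
- (I3) A vertex $v$ carries a pebble iff some $C_{v,a}$ is in $\mathit{Cl}(r,H)$.

By (I1), the current line fits $\rho$ and all clauses of $\mathit{Cl}(r,H)$ are admissible. Each entry mentioned by $r$ contributes at most one clause to the closure. So $|\mathit{Cl}(r,H)|\le h-2$.

Initially, $r$ and the closure are empty and the invariants hold. On moving to a premise, we drop from $r$ the entries that the premise does not mention. We then remove pebbles to restore (I3). It remains to choose the premise.

*Weakening.* Go to the only premise. The head is unchanged and the closure does not grow.

*Substitution.* Let the premises be $(q',H')\to C$ and $(q'',H'')\to C''$. Both conditionals are contained in $q$. If $C''\in\mathit{Cl}(r,H)$, go to the first premise; here $H'\subseteq H\cup\{C''\}$. Otherwise, go to the second one; here $H''\subseteq H$. In both cases, the new constraint lies inside the old closure and the new head lies outside it. So the closure does not grow and the invariants are kept.

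*Join* at a variable of an entry $e$ of a vertex $v$. If $r$ mentions $e$, go to the premise whose conditional is contained in $r$. The head is unchanged and the closure does not grow.

If $r$ does not mention $e$, first choose an admissible value $c$ for $v$ such that

- $C_{v,c}\ne C$, and
- $C_{v,c}\notin H_{e'}$ for every entry $e'$ mentioned by $r$.

Each $H_{e'}$ has at most one clause of the vertex $v$. So at most $1+(h-2)<d/2$ values are excluded, and $c$ exists. Extend $r$ to $r^+$ by assigning the variables of $e$: the fixed half follows $\rho$, and the other half makes the XOR equal to $c$.

By the choice of $c$, the clause $C_{v,c}$ is not in the constraint of any entry mentioned by $r$. Therefore
$$\mathit{Cl}(r^+,H)=\begin{cases}\mathit{Cl}(r,H)\cup\{C_{v,c}\}&\text{if }H_e\subseteq \mathit{Cl}(r,H),\\ \mathit{Cl}(r,H)&\text{otherwise.}\end{cases}$$
In the first case, all predecessors of $v$ carry pebbles. We pebble $v$ unless it is pebbled already, so at most $h-1$ pebbles are in use. In both cases, $C\notin\mathit{Cl}(r^+,H)$. Now replace $r$ with $r^+$ and go to the premise whose conditional is contained in it. Its constraint is a subset of $H$, so the invariants are kept.

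The walk ends at a record of $\Omega$. A gate record would violate (I2). So it ends at a sink record, and by (I3) the vertex $t$ is pebbled. We never used more than $h-1$ pebbles, which contradicts Lemma 1. $\square$

*Proof of Proposition 9.* (a) Write $s_{v,a}$ for $s_{C_{v,a}}$, and let $D_v=\bigvee_a s_{v,a}$. The $d^2$ gate clauses of an entry $e$ of $v$ contain all sign patterns on the variables of $e$. Resolving these variables out takes $d^2-1$ steps and gives
$$\bigvee_{B\in H_e}\bar s_B\ \vee\ D_v .$$
For a source $v$, this clause is $D_v$.

Let $v$ have predecessors $v',v''$, and let $D_{v'}$ and $D_{v''}$ be already derived. For each $a$, resolve $D_{v''}$ successively with the $d$ clauses obtained for the entries $(v,a,b)$. This gives $\bar s_{v',a}\vee D_v$. Resolving $D_{v'}$ with these $d$ clauses gives $D_v$. Thus $D_t$ is derived in $O(h^2d^4)$ steps.

For each $C\in G$, at most $d$ resolutions of $D_t$ with sink clauses give the unit clause $s_C$. These unit clauses refute $\bigvee_{C\in G}\bar s_C$. The total number of steps is $O(h^6)$.

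(b) Consider the last clause of $G$ in the order of the consistent set. Its constraint has no clause of $G$, so Lemma 2 applies to the derivation.

Make all choices of $\rho$ uniformly and independently at random. If a conditional mentions an entry, it disagrees with the fixed half of this entry with probability at least $1/4$. A constraint of $m$ clauses is entirely admissible with probability $0$ or $2^{-m}$. By independence, a line of width $w$ fits $\rho$ with probability at most $(3/4)^w$.

By Lemma 2, some line of width at least $h-1$ always fits $\rho$. So, if the derivation has $N$ lines, the union bound gives $N\,(3/4)^{h-1}\ge1$. $\square$
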